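# Exact Risk Laws of Probabilistic Safety Regions: A Converse to Probabilistic Scaling, and Laws Beyond the Beta Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety region computed from $n$ observations has a random risk. Probabilistic scaling makes the law of this risk independent of the data distribution. So do tolerance limits, split conformal prediction and fully supported scenario programs, and in each case the law is a Beta law. We ask which other laws are possible. For deterministic methods, and for randomized methods of bounded VC dimension, we prove that only mixtures of the classical Beta laws occur. Within this class, probabilistic scaling is exactly minimax for controlling the risk. We then show that this converse fails for general randomized regions. A simple construction produces an infinite-dimensional family of exact laws, which accounts for every exact law up to one of the $n+1$ order-statistic blocks. For $n\le2$ we obtain the complete classification. The construction allows a real-valued discarding parameter. It also reduces the fluctuation of the risk from order $n^{-1/2}$ to the optimal order $n^{-1}$.

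## I. Introduction and Problem Formulation

Certifying a learned safety region means bounding the probability that an unsafe point falls inside it. Carlevaro, Alamo, Dabbene and Mongelli [1] obtain such a bound by scaling a classifier until its boundary reaches the $r$-th unsafe calibration point. Their certificate is a binomial tail, which depends on neither the classifier, the dimension nor the data distribution.

Behind it is an identity. If the $n$ calibration points are unsafe and their scores are continuously distributed, the risk of the scaled region has exactly the law $\mathrm{Beta}(r,n+1-r)$. When several classifiers are compared, [1] replaces this identity by a union bound.

It is natural to look for a design, based on selection, aggregation or retraining, that keeps an exact certificate and improves on the Beta law. This leads to the problem studied here:

*Which laws can the risk of a data-driven region have, if the law must be the same for every data distribution?*

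### A. Contribution

The answer has two parts.

First, we prove a converse to probabilistic scaling (Section II). Along a suitable sequence of distributions, the risk of **any** method converges to a weighted sum of uniform spacings. For deterministic methods, and for randomized methods of bounded VC dimension, all the weights are 0 or 1. Such methods therefore have no exact laws other than Beta mixtures. No continuity or shape condition is imposed.

Second, we construct regions whose exact laws are **not** Beta mixtures (Section III). If one weight is 1 and another is 0, all the remaining weights can be prescribed freely. Since every exact law needs one weight in $\{0,1\}$, this determines the exact laws up to one block. The main consequences are as follows.

| | Deterministic or bounded VC dimension | General randomized regions |
|---|---|---|
| Exact densities for $n=2$ | the affine ones | the concave ones |
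| Exact law $\mathrm{Beta}(a,b)$, with $a,b\ge1$ | needs integers with $a+b\le n+1$ | if and only if $\max(a,b)\le n$ |
| Samples to fix the risk within $\pm\gamma$ | order $\gamma^{-2}$ | order $\gamma^{-1}$ |

### B. Related works

Exact distribution-free coverage originates with Wilks [2]. Wald [3] and Tukey [4] extended it to several dimensions through statistically equivalent blocks. The same laws appear in scenario optimization [5], [6] and in split conformal prediction [7]. Calafiore [8] recently derived such laws from a projectivity property of the boundary samples. These works give sufficient conditions for a Beta law.

The closest converse is due to Robbins [9], who proved that continuous, symmetric, distribution-free tolerance *limits* on the line are order statistics. For general regions, Fraser and Guttman [10] characterized distribution-freeness through unbiasedness conditions on the moments. We know of no earlier determination of the attainable laws, and of no earlier exact law outside the Beta mixtures.

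Stigler [11] introduced fractional order statistics as an idealization. Interpolating between observed order statistics approximates them [12]. Corollary 3 realizes their coverage law exactly.

A classifier that tosses a fresh coin at every prediction can trivially have constant risk, but it does not define a region. Such randomization can be removed exactly for finitely many known atomless distributions [13], and approximately by hashing [14]. Our construction also colours cells at random. Its new ingredients are a data-dependent resolution and a treatment of the occupied cells, which together cancel all dependence on the distribution.

The converse uses a known idea: Ramsey's theorem reduces arbitrary procedures to order-invariant ones [15]. Yu and Chow [16] obtained a related reduction for estimators of a distribution function. The sequence built in Appendix A is a measurable version of the end-homogeneous sequences of Erdős and Rado [17].

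### C. Notation and order statistics concepts

The vector $\mathbf D=(D_0,\dots,D_n)$ is uniform on the simplex. Its entries, called *blocks*, are distributed as the spacings of $n$ uniform points in $[0,1]$.

We write $\beta_r=\mathrm{Beta}(r,n+1-r)$, with the conventions $\mathrm{Beta}(0,b)=\delta_0$ and $\mathrm{Beta}(a,0)=\delta_1$. For integer $r$, any sum of $r$ blocks has law $\beta_r$, and
$$\beta_r((\varepsilon,1])=\sum_{i=0}^{r-1}\binom ni\varepsilon^i(1-\varepsilon)^{n-i}.$$
The rising factorial is $(a)_k=a(a+1)\cdots(a+k-1)$.

**Property 1 (Hermite–Genocchi formula [18]).** The divided differences of a smooth function $f$ satisfy
$$f[w_0,\dots,w_n]=\frac1{n!}\,\mathbb E f^{(n)}\Big(\sum_{j=0}^n w_jD_j\Big).$$
Moreover, $\frac{d^k}{dp^k}f[0,1,p]=k!\,f[0,1,p,\dots,p]$, with $k+1$ copies of $p$.

**Property 2 (de Finetti, Ryll-Nardzewski [19, Thm. 1.1]).** Suppose that all subsequences of an infinite $\{0,1\}$-valued random sequence have the same law. Then its averages converge almost surely to a variable $w$, and given $w$ its terms are i.i.d. Bernoulli$(w)$.

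We also use Ramsey's theorem: for every finite colouring of the $N$-element subsets of an infinite set, there is an infinite subset whose $N$-element subsets all have the same colour.

## II. Calibration Rules and Exact Risk Laws

### A. Calibration rules

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set with nonempty interior, and let $P$ be the distribution of the unsafe points. We observe an i.i.d. sample $\mathbf x=(x_1,\dots,x_n)$ from $P$. We may also use an independent seed $u$, uniform on $[0,1]$.

**Definition (Rule and exact law).** A *rule* assigns to $(\mathbf x,u)$ a region $\mathcal S(\mathbf x,u)\subseteq\mathcal X$ such that
$$s(\mathbf x,u;x)=\mathbf 1\{x\in\mathcal S(\mathbf x,u)\}$$
is Borel. Its *risk* is $V_P=P(\mathcal S(\mathbf x,u))$. The rule is *exact with law $\nu$* if $V_P\sim\nu$ for every $P$ with a bounded density.

The seed is drawn once, so the deployed region is an ordinary set. The joint risk in [1] is $\Pr\{y=-1\}\,V_P$. Our impossibility results also apply to labelled data, by taking all labels unsafe.

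**Example 1 (Probabilistic scaling).** A scalable classifier has a boundary radius $\bar\rho(x)$ and safe sets $\{\bar\rho>\rho\}$. Define its *score* by
$$t(x)=\big(1+e^{\bar\rho(x)}\big)^{-1}\in(0,1).$$
Let $t_{(1)}\le\dots\le t_{(n)}$ be the sample scores, and put $t_{(0)}=0$ and $t_{(n+1)}=1$. Scaling with discarding parameter $r$ returns $\mathcal S_r=\{t<t_{(r)}\}$.

The risk has law $\beta_r$ whenever $t$ has no atoms under $P$. The rule is therefore exact if the level sets of $t$ have zero volume, as for a nonconstant linear classifier.

**Assumption 1 (Bounded complexity).** There is a finite $v$ such that, for every sample $\mathbf x$, the family $\{\mathcal S(\mathbf x,u):u\in[0,1]\}$ has VC dimension at most $v$.

Every deterministic rule satisfies this assumption, however complicated its regions are. So does every randomized training and tuning method whose outputs lie in a VC class. Kernel expansions on the sample, with finitely many candidate kernels, are also covered.

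### B. Main result: a converse to probabilistic scaling

**Theorem 1 (Block representation).** For every rule there exist distributions $P_1,P_2,\dots$ with bounded densities, and a random vector $\mathbf w\in[0,1]^{n+1}$ independent of $\mathbf D$, such that
$$V_{P_N}\ \longrightarrow\ \sum_{j=0}^n w_jD_j\qquad\text{in law}.\tag{1}$$
Moreover:

1. $w_n\in\{0,1\}$ almost surely.
2. Under Assumption 1, all the $w_j$ belong to $\{0,1\}$ almost surely.
3. If the rule is deterministic and symmetric in the sample, then $\mathbf w$ is constant.

The proof is in Appendix A.

**Corollary 1 (Only Beta laws).** Consider a rule satisfying Assumption 1.

1. If it is exact, its law is a mixture of $\beta_0,\dots,\beta_{n+1}$. If it is also deterministic and symmetric, its law is a single $\beta_r$.
2. Whether or not it is exact, there is a probability vector $\pi$ such that, for every bounded lower semicontinuous loss $L$,
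$$\sum_{r=0}^{n+1}\pi_r\int L\,d\beta_r\ \le\ \sup_P\mathbb E L(V_P).\tag{2}$$

*Proof.* Put $\pi_r=\Pr\{\sum_jw_j=r\}$. The limit in (1) has law $\sum_r\pi_r\beta_r$. This gives the first claim, and the portmanteau theorem gives the second. ∎

The left side of (2) is attained by scaling one fixed classifier with $r$ drawn from $\pi$. The same $\pi$ works for all losses. Probabilistic scaling thus matches all the distribution-free tail and moment bounds of the competing rule simultaneously.

## III. Exact Laws Beyond the Beta Family

Theorem 1 leaves room for weights strictly between 0 and 1. To realize such a weight, a region must capture a prescribed fraction of an unknown probability mass. Colouring a fixed grid at random does not achieve this, because the resulting law depends on the masses of the cells. The next construction removes that dependence.

### A. Fragmented scaling

Let $\Pi_1=\{[0,1)\}$. Obtain the partition $\Pi_{m+1}$ from $\Pi_m$ by halving the leftmost of its longest intervals. Exactly one cell is split at each step.

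Fix a scalable classifier with score $t$, integers $k\ge0$ and $l$ with $k+3\le l\le n+1$, and a law for a variable $W\in[0,1]$. The *window* $(t_{(k)},t_{(l)})$ contains $q=l-k-1\ge2$ sample scores. The region is built in four steps.

1. Let $\tau$ be the first index for which these $q$ scores lie in different cells of $\Pi_\tau$.
2. In each cell containing one of them, keep the part to the left of that score.
3. Draw $W$ independently of the sample. Given $W$, keep each remaining cell independently with probability $W$.
4. Let $A$ be the union of everything kept, and return
$$\mathcal S=\{x:t(x)\le t_{(k)}\}\ \cup\ \{x:t(x)\in A\cap(t_{(k)},t_{(l)})\}.\tag{3}$$

If sample scores are tied, return the empty set. Otherwise, the region is a finite union of score intervals, and $\mathcal S_k\subseteq\mathcal S\subseteq\mathcal S_l$.

### B. Main result: the risk of fragmented scaling

**Theorem 2 (New exact laws).** For every $P$ under which the score has no atoms, the region (3) satisfies
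$$V_P\ \overset{d}{=}\ (D_0+\dots+D_k)+W\,(D_{k+1}+\dots+D_{l-2}),\tag{4}$$
where $W$ is independent of $\mathbf D$. In particular, the full window $k=0$, $l=n+1$ gives
$$V_P\ \overset{d}{=}\ D_0+W(D_1+\dots+D_{n-1}).\tag{5}$$

The proof is in Appendix B. If $t$ is a Borel injection, the conclusion holds for every atomless $P$.

**Corollary 2 (Classification up to one block).** Let $n\ge2$. Consider the laws of $\sum_jw_jD_j$, where $\mathbf w\in[0,1]^{n+1}$ is independent of $\mathbf D$.

1. Every exact law has this form with $w_n\in\{0,1\}$.
2. Every law of this form with $w_n\in\{0,1\}$ and $w_0=1-w_n$ is exact.

*Proof.* The first claim follows from Theorem 1. For the second, exchangeability of the blocks lets us assume $w_0=1$ and $w_n=0$. Then
$$W=\frac{\sum_{j=1}^{n-1}w_jD_j}{\sum_{j=1}^{n-1}D_j}$$
is independent of $(D_0,D_n)$, so (5) applies. ∎

For one or two observations, the remaining gap can be closed.

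**Theorem 3 (Complete classification for $n\le2$).** A probability law on $[0,1]$ is exact for $n=1$ if and only if its restriction to $(0,1)$ has a constant density. It is exact for $n=2$ if and only if that restriction has a concave density.

The proof is in Appendix C.

### C. Examples of exact laws

**Example 2 (A triangular law).** Take $n=2$ and $W=1/2$. The risk has density $4\min(c,1-c)$, whatever the continuous score distribution. Every mixture of $\beta_0,\dots,\beta_3$ has an affine density on $(0,1)$, so Corollary 1 fails without Assumption 1.

**Corollary 3 (Real discarding parameter).** Let $n\ge2$ and let $r\in[1,n]$ be real. Choose an integer $0\le k\le n-2$ with $k+1\le r\le k+2$. Take
$$l=k+3,\qquad W\sim\mathrm{Beta}(r-k-1,\;k+2-r).$$
For atomless scores, the region (3) has risk law exactly $\math{\beta}_r$, and it lies between $\mathcal S_k$ and $\mathcal S_{k+3}$.

*Proof.* Write $D_j=E_j/\sum_iE_i$, with independent standard exponentials $E_i$. The variables $WE_{k+1}$ and $(1-W)E_{k+1}$ are independent Gamma variables with shapes $r-k-1$ and $k+2-r$. Hence (4) equals $G/(G+G')$, where $G$ and $G'$ are independent Gamma variables with shapes $r$ and $n+1-r$. ∎

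**Remark 1 (Labelled calibration sets).** The joint-risk certificate of [1] also extends to real $r$, provided the unsafe scores have no atoms. Give an unsafe observation the score $t(x)/2$, and a safe one an independent uniform score in $(1/2,1)$.

Applied to these scores, Corollary 3 produces a set $A'$ of score values whose probability has law $\beta_r$. The joint risk of $\{x:t(x)/2\in A'\}$ is at most this probability.

**Corollary 4 (The cost of a Beta law).** Let $n\ge2$ and let $a,b\ge1$ be real. The law $\mathrm{Beta}(a,b)$ is exact for some rule with $n$ observations if and only if $\max(a,b)\le n$.

The proof is in Appendix D. For example, $\mathrm{Beta}(n,n)$ is classically obtained from the median of $2n-1$ observations. Fragmented scaling obtains it from $n$ observations, and no rule can use fewer.

## IV. An Application: Two-Sided Certification

A designer may need to certify that a risk budget is neither exceeded nor substantially underused. For $0<\gamma<\varepsilon\le1/2$, the requirement is
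$$\sup_P\Pr\{|V_P-\varepsilon|>\gamma\}\le\delta.\tag{6}$$

**Theorem 4 (Optimal precision).** Let $n\ge2$, and let $\Delta$ denote the left side of (6).

1. There is an exact rule with $\Delta\le2(1-\gamma)^n$.
2. Every rule, exact or not, has
$$\Delta\ge\Big(\frac{\varepsilon-\gamma}{\varepsilon+\gamma}\Big)^n.$$
3. Among rules satisfying Assumption 1, the least value of $\Delta$ is
$$\min_{r\in\{0,\dots,n+1\}}\beta_r\{c:|c-\varepsilon|>\gamma\}.$$

*Proof.* For the first claim, use (5) with $W=\varepsilon$. Then
$$V_P-\varepsilon\overset d=(1-\varepsilon)D_0-\varepsilon D_n.$$
The absolute value of the right side is at most $\max(D_0,D_n)$. Each block exceeds $\gamma$ with probability $(1-\gamma)^n$.

For the second claim, write the limit in (1) as
$$V=ZY+(1-Z)w_n,\qquad Z=1-D_n,\qquad Y=\sum_{j<n}w_jD_j/Z.$$
The variable $Z$ is independent of $(Y,w_n)$ and has distribution function $z^n$. For any $y\ge0$ and $0<a<b$, it follows that
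$$\Pr\{Zy\in[a,b]\}\le1-(a/b)^n.$$
Apply this to $V=ZY$ when $w_n=0$, and to $1-V=Z(1-Y)$ when $w_n=1$. Since $\varepsilon\le1/2$, in both cases $V$ misses $[\varepsilon-\gamma,\varepsilon+\gamma]$ with at least the stated probability. The portmanteau theorem transfers this bound to $\Delta$.

The third claim is (2) with $L(c)=\mathbf 1\{|c-\varepsilon|>\gamma\}$, together with Example 1. ∎

Fix $\varepsilon$, and let $\gamma\le\varepsilon/2$ and $\delta\le1/2$. The first two claims show that the sample complexity of (6) is
$$\Theta\big(\gamma^{-1}\ln(1/\delta)\big).$$
It is attained by an exact rule. By contrast, each $\beta_r$ has density $O(\sqrt n)$ near $\varepsilon$. Every rule satisfying Assumption 1 therefore needs $\Omega(\gamma^{-2})$ samples.

For instance, suppose the risk must lie in $[0.045,0.055]$ with $\delta=10^{-6}$. By Theorem 4, $2{,}895$ observations suffice. The normal approximation puts the requirement for an order statistic at about $45{,}000$.

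**Remark 2 (Precision and size).** These results concern the risk of a region, not its size. With the full window, fragmented scaling gives up the ranking supplied by the classifier. A narrower window preserves that ranking outside the window.

The Dirichlet covariances quantify the trade-off. For constant $W=p$ and mean risk $\bar V$, formula (4) gives
$$\operatorname{Var}(V_P)=\frac{\bar V(1-\bar V)}{n+2}-\frac{(q-1)\,p(1-p)}{(n+1)(n+2)}.$$
The first term is the variance of the law $\beta_r$ with the same mean.

## V. Conclusions

For deterministic methods and methods of bounded VC dimension, distribution-freeness alone forces the Beta laws of probabilistic scaling. General randomized regions admit many more exact laws, and they reach a given precision with quadratically fewer observations.

One question remains open. For $n\ge3$, Corollary 2 leaves a gap of one block. We conjecture that every exact law is a mixture of $\delta_0$, $\delta_1$ and the laws (5). Theorem 3 and its proof establish this for $n=2$.

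**Remark 3 (Link with conformal prediction).** Take $\mathcal S$ to be the complement of a prediction set in feature–response space. Then $V_P$ is the miscoverage conditional on the data and the seed. Corollary 1 applies to full conformal prediction, the jackknife+ and cross-conformal methods built on deterministic learners. In the worst case over $P$, none of them controls this miscoverage better than a randomly chosen order statistic of one fixed score.

## Appendix

### A. Theorem 1

After an affine change of coordinates, $\mathcal X$ contains $Q=(0,1)^d$. Add to the seed a uniformly random permutation of the sample. This preserves the law of $V_P$ and makes the law of the region independent of the order of the sample. A deterministic symmetric rule is unchanged.

Under Assumption 1, the regions available for one sample now form a union of $n!$ families of VC dimension at most $v$. By Sauer's lemma, there is an integer $m^*$, independent of the sample, such that they shatter no set of $m^*$ points.

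Write $\sigma(\mathbf x;x)=s(\mathbf x,\cdot\,;x)$. This is a bounded Borel map from $Q^{n+1}$ to the separable space $L^1[0,1]$.

**Step 1: a sequence of locations.** We construct distinct points $z_0,z_1,\dots\in Q$ with two properties.

- **(a)** Every $(n+1)$-tuple of these points with distinct indices is a Lebesgue point of $\sigma$.
- **(b)** If $I$ is an $n$-tuple of distinct indices from $\{1,\dots,j-1\}$, then
$$\|\sigma(z_I;z_j)-\sigma(z_I;z_0)\|_{L^1}\le1/j.$$

Draw $z_0$ uniformly from $Q$. Given $z_0,\dots,z_{j-1}$, draw $z_j$ uniformly from the set $A_j\subseteq Q$ of points satisfying (b).

For any measurable map $g$ from $Q$ to a separable metric space, $g(z)$ lies in the support of the law of $g$ for almost every $z$. Apply this to $g=(\sigma(z_I;\cdot))_I$. By Fubini's theorem, $A_j$ has positive volume for Lebesgue-almost every $(z_0,\dots,z_{j-1})$.

By induction, the construction is almost surely well defined and each $(z_0,\dots,z_j)$ has a density. Hence the points are almost surely distinct. Property (a) holds almost surely by the Lebesgue differentiation theorem for Bochner integrals. Fix one such realization.

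**Step 2: limiting inclusion patterns.** Let $T$ be a set of $N\ge n$ positive integers. Let $\mathbf m=(m_0,\dots,m_n)$ be nonnegative integers with sum $N-n$. There is a unique $n$-element subset $I\subseteq T$ that leaves $m_0,\dots,m_n$ elements of $T$ in its successive gaps.

Let $\mu_{T,\mathbf m}$ be the law, over the seed, of the ordered vector
$$\big(s(z_I,u;z_i)\big)_{i\in T\setminus I}.$$

For fixed $N$, the collection $(\mu_{T,\mathbf m})_{\mathbf m}$ lies in a compact set. Partition this set into finitely many pieces of diameter at most $1/h$, and colour $T$ by its piece. Apply Ramsey's theorem successively for all pairs of integers $(N,h)$, and take a diagonal subset. We obtain an infinite set $H$ such that, for every $\mathbf m$,
$$\mu_{T,\mathbf m}\to\mu_{\mathbf m}\qquad\text{as }\min T\to\infty,\quad T\subset H.\tag{7}$$

Deleting from $T$ an element of gap $j$ leaves the sample $z_I$ unchanged. Therefore, deleting **any** coordinate of group $j$ from $\mu_{\mathbf m}$ gives $\mu_{\mathbf m-\mathbf e_j}$.

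Kolmogorov's theorem now gives jointly defined sequences $(\zeta_{j,i})_{i\ge1}$, for $0\le j\le n$, whose initial segments have the laws $\mu_{\mathbf m}$. Each sequence satisfies Property 2. Let $w_j$ be its limiting average.

We check the three assertions about $\mathbf w$.

1. By (b), two indicators in the last gap differ with probability at most $2/\min T$. Thus $\zeta_{n,1}=\zeta_{n,2}$ almost surely, which gives $\mathbb E[w_n(1-w_n)]=0$.
2. Suppose that $\Pr\{0<w_j<1\}>0$. Then every pattern of $(\zeta_{j,1},\dots,\zeta_{j,m^*})$ has positive probability. By (7), the regions available for some fixed sample shatter $m^*$ points. Assumption 1 excludes this.
3. For a deterministic symmetric rule, each $\mu_{T,\mathbf m}$ is a point mass. So is each limit, and hence $\mathbf w$ is constant.

**Step 3: distributions with densities.** Take $T\subset H$ with $|T|=N$. Let $P$ be uniform on disjoint cubes of side $\eta$ centred at the points $z_i$, $i\in T$.

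With probability at least $1-n^2/N$, the observations fall in distinct cubes. Conditionally on this event, their index set $I$ is uniform, so its gap vector $\mathbf m$ is uniform too. The occupied cubes have total mass $n/N$.

By (a), as $\eta\to0$, the covered fraction of each unoccupied cube $i$ converges in mean to $s(z_I,u;z_i)$. First choose $\min T$ large, using (7), and then choose $\eta$ small. This gives a distribution $P_N$ whose risk law is within Wasserstein distance $O(n^2/N)$ of the law of
$$\frac1N\sum_{j=0}^n\sum_{i=1}^{m_j}\zeta_{j,i},$$
where $\mathbf m$ is uniform and independent of $\zeta$.

By Property 2,
$$\mathbb E\Big|\sum_{i\le m_j}\zeta_{j,i}-m_jw_j\Big|\le\sqrt N.$$
Since $\mathbf m/N$ converges in law to $\mathbf D$, (1) follows. ∎

### B. Theorem 2

**The full window.** Condition on $W=p$. Let $\kappa$ be the atomless law of the score, and write $V=\kappa(A)$. Fix a real $\xi\ne0$, and for each cell $J$ put
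$$e_J=e^{\xi\kappa(J)}-1.$$

An unoccupied cell contributes the factor $1+pe_J$ to $\mathbb Ee^{\xi V}$. An occupied cell, integrated over the location of its observation, contributes
$$\int_J e^{\xi\kappa(J\cap[0,t))}\,\kappa(dt)=\frac{e_J}{\xi}.$$
This equality is the probability integral transform.

Suppose that the step from $\Pi_m$ to $\Pi_{m+1}$ splits a cell into $J'$ and $J''$. Let $\mathcal O_m$ be the set of the other cells, and define the polynomials
$$G_m(p)=e_{J'}e_{J''}\prod_{J\in\mathcal O_m}(1+pe_J),\qquad H_m(p)=\prod_{J\in\Pi_m}(1+pe_J).$$

The event $\tau=m+1$ occurs exactly when one observation lies in $J'$, one lies in $J''$, and the other $n-2$ lie in distinct cells of $\mathcal O_m$. Consequently,
$$
\begin{aligned}
\mathbb E[e^{\xi V};\tau=m+1]
&=\frac{n!}{\xi^n}\,e_{J'}e_{J''}
\sum_{\substack{\mathcal B\subseteq\mathcal O_m\\|\mathcal B|=n-2}}
\ \prod_{J\in\mathcal B}e_J\prod_{J\in\mathcal O_m\setminus\mathcal B}(1+pe_J)\\
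&=\frac{n!}{\xi^n\,(n-2)!}\,G_m^{(n-2)}(p).
\end{aligned}\tag{8}
$$

Since $e_{J'\cup J''}=e_{J'}+e_{J''}+e_{J'}e_{J''}$, we have the telescoping identity
$$H_m(p)-H_{m+1}(p)=p(1-p)\,G_m(p).\tag{9}$$

The largest cell mass tends to zero, because $\kappa$ is atomless. Moreover,
$$\log(1+pe_J)=p\xi\kappa(J)+O(\kappa(J)^2),$$
uniformly for $p$ in compact subsets of $\mathbb C$. Hence $H_m(p)\to e^{\xi p}$ uniformly on such sets.

Let $f(z)=e^{\xi z}$. Summing (9) gives
$$\sum_{m\ge1}G_m(p)=\frac{1-p+pe^\xi-e^{\xi p}}{p(1-p)}=f[0,1,p],\tag{10}$$
uniformly on the circle $|p|=2$. The partial sums and the limit are entire functions. By Cauchy's formula, (10) holds on $[0,1]$ together with all its derivatives. Its right side no longer depends on $\kappa$.

Almost surely, $2\le\tau<\infty$. Summing (8) and applying Property 1, we obtain
$$\mathbb Ee^{\xi V}=\frac{n!}{\xi^n}\,f[0,1,\underbrace{p,\dots,p}_{n-1}]
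=\mathbb E\,e^{\xi(D_0+p(D_1+\dots+D_{n-1}))}.$$
This proves (5), after integration over $W$.

**A general window.** Let $U_j=\kappa([0,t_{(j)}])$. Given the endpoints of the window, its $q$ scores are distributed as the order statistics of an i.i.d. sample from $\kappa$ conditioned on the window.

Apply the full-window result to this conditional law. It gives
$$V_P\overset d=U_k+(U_l-U_k)\big(D_0'+W(D_1'+\dots+D_{q-1}')\big).$$
Here $\mathbf D'$ is uniform on the simplex with $q+1$ coordinates, and $\mathbf D'$, $W$ and $(U_k,U_l)$ are independent.

The normalized uniform spacings between $U_k$ and $U_l$ have the same joint law with $(U_k,U_l)$ as $\mathbf D'$ does. Substituting them gives (4). ∎

### C. Theorem 3

**Sufficiency.** Atoms at 0 and 1 are obtained by returning $\emptyset$ and $\mathcal X$. For $n=1$, Example 1 gives the uniform law.

For $n=2$, formula (5) with $W=p$ gives the triangular density on $[0,1]$ with mode $p$. Every concave probability density $f$ on $(0,1)$ is a mixture of these, because
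$$f(c)=f(0+)(1-c)+f(1-)c+\int_{(0,1)}\min(c,p)\big(1-\max(c,p)\big)\,(-f'')(dp).$$

**An identity for exact rules.** Let a rule be exact with law $\nu$. Take distributions $P_1,\dots,P_M$ with bounded densities, and put $C_i=P_i(\mathcal S)$. For $\mathbf i\in\{1,\dots,M\}^n$, let $\mathbb E_{\mathbf i}$ denote expectation when the observations are drawn independently from $P_{i_1},\dots,P_{i_n}$.

Exactness for the mixtures of the $P_i$, and homogeneity, give
$$\sum_{\mathbf i}\lambda_{i_1}\cdots\lambda_{i_n}\,\mathbb E_{\mathbf i}(\lambda\cdot C)^k
=\Big(\sum_i\lambda_i\Big)^{n+k}\int c^k\,d\nu$$
for all $\lambda\ge0$ and all integers $k\ge0$. Equivalently,
$$\sum_{\mathbf i}\mathbb E_{\mathbf i}\,\partial_{i_1}\cdots\partial_{i_n}\Phi(C)
=\int\frac{d^n}{dc^n}\Phi(c,\dots,c)\,d\nu(c)\tag{11}$$
holds for $\Phi(C)=(\lambda\cdot C)^{n+k}$.

These powers span the homogeneous polynomials of degree $n+k$, and both sides vanish on polynomials of degree below $n$. By polynomial approximation, (11) holds for every smooth $\Phi$.

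Below, $g$ is a smooth function with compact support in $(0,1)$. We use that $C_i(1-C_i)\le|C_i-b|$ for $b\in\{0,1\}$.

**Necessity for $n=1$.** Choose distinct $z_1,z_2$ such that both orderings are Lebesgue points of the map $\sigma$ from Appendix A. Let $P_1,P_2$ be uniform on small equal cubes centred at these points. As the cubes shrink, $\mathbb E_1[C_2(1-C_2)]$ and $\mathbb E_2[C_1(1-C_1)]$ tend to zero.

Take $\Phi=g(C_1)\chi(C_2)$, where $\chi$ is smooth, has compact support in $(0,1)$, and equals 1 on the support of $g$. The left side of (11) tends to zero, so $\int g'\,d\nu=0$. Thus $\nu$ has a constant density on $(0,1)$.

**Necessity for $n=2$.** Fix $\eta>0$. We first choose $P_1,P_2,P_3$ so that
$$\mathbb E_{ij}[C_h(1-C_h)]\le\eta\qquad\text{for every }(i,j)\ne(3,3),\tag{12}$$
where $h$ is the largest index in $\{1,2,3\}\setminus\{i,j\}$.

Start with small equal cubes around three distinct points, all of whose orderings are Lebesgue points of $\sigma$. The sum of the four terms of (12) in which exactly one of $i,j$ equals 3 can then be made at most $\eta$. This sum is linear in $P_3$.

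The map $z\mapsto s(\cdot,\cdot\,;z)$ takes values in the separable space $L^1((P_1+P_2)^{\otimes2}\otimes du)$. Partition the third cube into countably many Borel pieces on which this map has oscillation at most $\eta$. By linearity, conditioning $P_3$ on some piece of positive mass keeps the preceding sum at most $\eta$.

After this conditioning, for $i,j\in\{1,2\}$,
$$2\,\mathbb E_{ij}[C_3(1-C_3)]
=\iint\mathbb E_{ij}|s(\mathbf x,u;z)-s(\mathbf x,u;z')|\,P_3(dz)P_3(dz')\le\eta.$$
This proves (12).

Now let $g\ge0$. Choose a smooth $\chi\ge0$ with compact support in $(0,1)$ and with $\chi(c)=1/(c(1-c))$ on the support of $g$. Take
$$\Phi=g(C_1)\,\chi(C_2)\,C_3(1-C_3).$$
Then $\Phi(c,c,c)=g(c)$ and $\partial_3^2\Phi\le0$. For every other pair $(i,j)$,
$$|\partial_i\partial_j\Phi|\le K\,C_h(1-C_h),$$
with $K$ independent of $\eta$.

Equations (11) and (12) give $\int g''\,d\nu\le8K\eta$. Letting $\eta\to0$ shows that $\nu''\le0$ on $(0,1)$ in the sense of distributions. Hence $\nu$ has a concave density there. ∎

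### D. Corollary 4

**Necessity.** Let $\nu$ be an exact law with mean $\bar\nu$. Fix $c\in(0,1)$, and let $P_0$ be uniform on $Q$. Draw $z$ from $P_0$, and let $P_{z,j}$ be uniform on the dyadic cube of generation $j$ containing $z$. Run the rule under
$$(1-c)P_0+cP_{z,j}.$$

With probability $(1-c)^n$, all the observations come from the first component. On this event, $\mathcal S$ is independent of $z$ and contains $z$ with probability $\bar\nu$. By Lebesgue's density theorem,
$$P_{z,j}(\mathcal S)\to\mathbf 1\{z\in\mathcal S\}\qquad\text{almost surely}.$$
Therefore $\nu((c',1])\ge\bar\nu(1-c)^n$ for every $c'<c$, and so
$$\nu([c,1])\ge\bar\nu\,(1-c)^n.$$

For $\nu=\mathrm{Beta}(a,b)$, the left side is $O((1-c)^b)$ as $c\to1$. Thus $b\le n$. Applying the same argument to the complementary region gives $a\le n$.

**Sufficiency.** For $a,b\in[1,n]$, put
$$\pi_-=\frac{b(n-a)}{n(n-1)},\qquad \pi_+=\frac{a(n-b)}{n(n-1)},\qquad \pi_0=1-\pi_--\pi_+.$$
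The first two numbers are nonnegative. The third is affine in each of $a$ and $b$, and its values at the corners of $[1,n]^2$ are $1-2/n$, $0$, $0$ and $1$. Hence it is nonnegative too. Let
$$W\sim\pi_-\,\mathrm{Beta}(a-1,b+1)+\pi_0\,\mathrm{Beta}(a,b)+\pi_+\,\mathrm{Beta}(a+1,b-1).$$
For $k\ge1$, the Beta moment formula gives
$$
\begin{aligned}
\mathbb EW^k
&=\frac{(a)_{k-1}}{(a+b)_k}\Big[a+k-1-k\pi_-+\frac{k(a+k-1)}a\,\pi_+\Big]\\
&=\frac{(a)_{k-1}}{(a+b)_k}\cdot\frac{(n+k-1)\,[\,n(a+k-1)-kb\,]}{n(n-1)}.
\end{aligned}\tag{13}
$$

Let $V$ have the law (5). Property 1, applied to $f(y)=(1-zy)^{-1}$ with $|z|<1$, yields
$$(1-z)\,\mathbb E(1-zV)^{-(n+1)}=\mathbb E(1-zW)^{-(n-1)}.$$
Comparing coefficients gives
$$(n+1)_k\,\mathbb EV^k-k\,(n+1)_{k-1}\,\mathbb EV^{k-1}=(n-1)_k\,\mathbb EW^k.\tag{14}$$
This recursion determines all the moments of $V$.

Substituting $\mathbb EV^k=(a)_k/(a+b)_k$ makes the left side of (14) equal to
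$$(n+1)_{k-1}\,\frac{(a)_{k-1}}{(a+b)_k}\,[\,n(a+k-1)-kb\,].$$
By (13), this equals the right side, because $(n-1)_k(n+k-1)=n(n-1)(n+1)_{k-1}$. Hence $V\sim\mathrm{Beta}(a,b)$. ∎
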